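# The Price of Truthfulness for Double-peaked Preferences in the Plane and on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of a single facility for selfish agents who want it at distance $b$ from their private locations and who pay a minimum cost $c$. Filos-Ratsikas, Li, Zhang and Zhang gave a truthful-in-expectation $(1+b/c)$-approximation of the social cost for symmetric agents on the line. They left open the plane, non-symmetric agents, and randomized lower bounds in terms of $b$ and $c$. We address all three questions for the social cost. In the Euclidean plane, the optimal ratio of truthful-in-expectation mechanisms is $\Theta(\sqrt{b/c})$. On the line, we consider any common cost function whose excess over $c$ is comparable to the distance from the nearest peak and is Lipschitz near the peaks. For any finite number of peaks, a ratio independent of $b/c$ and of the number of agents is possible if and only if all peaks have the same local shape. For two peaks with linear sides, the four slopes determine which of three rates is optimal: $\Theta(1)$, $(b/c)^{1/3}$ up to a factor $\log^{1/3}(b/c)$, or $\Theta(\sqrt{b/c})$. The square root is also optimal on the line when the preferred distances are private and at most $b$. These rates hold when $b/c\ge2$ and there are at least $b/c$ agents. The upper bounds hold for any number of agents.

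## 1 Introduction

A school or a station is useful when it is close and a nuisance when it is next door. Filos-Ratsikas, Li, Zhang and Zhang [6] modelled this by giving each agent on a line two *peaks*, at distance $b$ on either side of her location. Her cost is $c$ at a peak and grows with the distance from the nearer one. Locations are private and payments are not allowed. The aim is a mechanism that induces truthful reports and approximately minimizes the *social cost*, the sum of the agents' costs.

The randomized mechanism of [6] has approximation ratio $1+b/c$. Its truthfulness depends on the symmetry of the cost function, and for non-symmetric agents [6] reports only a ratio of $\Theta(n)$, where $n$ is the number of agents. The same paper proposes the version in the plane, where the peaks of an agent form a circle, but does not analyze it. It also asks for randomized lower bounds that depend on $b$ and $c$, and gives no randomized lower bound for the social cost.

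We show that the symmetric line is exceptional. There the dependence on $b/c$ can be removed. In the plane, or on the line with unequal slopes at the two peaks, it cannot, and the optimal ratio is a fractional power of $b/c$.

The reason is that a population can agree on two distant locations at once. Some agents then prefer one of the two slightly, while others care a great deal. A good mechanism must listen to the second kind, but the first kind can imitate them. Our mechanisms perturb the outcome so that agents with slight preferences become *exactly* indifferent, and so stay out of the decision. A perturbation of size $h$ costs every agent about $h$. In return, an agent who pushes the decision away from the optimum pays about $h$ or more at the optimum, so such agents are few. Balancing the two effects gives the exponents, and our lower bounds show that no mechanism improves on them.

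### 1.1 Earlier work

For single-peaked agents on the line the median is truthful and optimal. Moulin [12] characterized the truthful rules, and Procaccia and Tennenholtz [14] began the study of approximation without payments. Other departures from single-peakedness include entrance fees [11].

The closest work after [6] is by Cole and Jangir [4]. In their model locations are public and preferred distances are private and at most $B$. They show that the best additive error is of order $nB$, on the line and in the plane. Their hard instances on the line have optimal cost of order $nB$, so they do not force a growing multiplicative ratio. Our bounds concern instances whose optimum is much smaller.

We use several known ideas. The mechanism of [6] already restores truthfulness with a two-point lottery. Random dictatorship [7] is a standard 2-approximation in facility location [1], and its serial version is a standard way to handle indifference [2, 3]. Deliberate waste as an incentive appears in money burning [8] and in the mixtures of Nissim, Smorodinsky and Tennenholtz [13]. Our lower bounds use joint deviations of identical agents, as do [10], [6] and [4]. Lemma 3 is a volume argument of the kind used in cutting-plane methods and online learning. The one deep external result that we need is Ehrenpreis's theorem on convolution equations [5].

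### 1.2 Our results

Write $\beta=b/c$. All results concern the social cost and truthful-in-expectation mechanisms, with no assumption of anonymity or position invariance. They are summarized in Table 1.

Our main contribution is for the Euclidean plane. Mechanism M1 has ratio $O(1+\sqrt\beta)$, and every mechanism has ratio $\Omega(\min\{n,\sqrt\beta\})$.

On the line we treat the cost functions that we call *shapes* (Definition 1). For any finite number of peaks, the optimal ratio is bounded over all $n$ and $\beta$ if and only if the peaks are *congruent*, meaning that the cost function is the same near each of them. This includes the symmetric model of [6]. If there are two peaks with linear sides and they are not congruent, there are two cases. The peaks are *nested* if one is at least as flat as the other on both sides, and *crossed* otherwise. The exponent is $1/3$ in the first case and $1/2$ in the second. In the nested case a factor $\log^{1/3}\beta$ remains between our bounds.

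| Setting | Upper bound, all $n$ | Lower bound | Theorems |
|---|---|---|---|
| Euclidean plane | $O(1+\sqrt\beta)$ | $\Omega(\min\{n,\sqrt\beta\})$ | 1, 2, 6 |
| Line, congruent peaks | $O(1)$ | $1$ | 3 |
| Line, non-congruent peaks | – | unbounded over $n,\beta$ | 7 |
| Line, two nested linear peaks | $O(1+\beta^{1/3})$ | $\Omega((\beta/\log\beta)^{1/3})$ for $n\ge\beta\ge2$ | 4, 5, 8 |
| Line, two crossed linear peaks | $O(1+\sqrt\beta)$ | $\Omega(\min\{n,\sqrt\beta\})$ | 4, 5, 6 |
| Line, private distances at most $b$ | $2+4\sqrt\beta$ | $\Omega(\min\{n,\sqrt\beta\})$ | 9 |

*Table 1: Approximation ratios for the social cost. Hidden constants depend only on the shape of the cost function.*

## 2 Preliminaries

There are $n$ agents, and agent $i$ has a private location $x_i$ on the line or in the plane. Her cost for a facility at $y$ is
$$\mathrm{cost}(y,x_i)=c+b\,\varphi\big((y-x_i)/b\big),$$
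where $b,c>0$ and the function $\varphi\ge0$ are public. We rescale so that $b=1$ and $c=1/\beta$, and call $\varphi(y-x_i)$ the *excess* of agent $i$.

In the plane, $\varphi(t)=\big|\,\|t\|-1\big|$ with the Euclidean norm. On the line we allow the following functions.

**Definition 1.** A *shape* is a Borel function $\varphi:\mathbb R\to[0,\infty)$ with a finite nonempty set $P$ of zeros, its *peaks*, such that for some constants $a,A,\rho>0$:

- $a\operatorname{dist}(t,P)\le\varphi(t)\le A\operatorname{dist}(t,P)$ for all $t$;
- $\varphi$ is $A$-Lipschitz on $[p-\rho,p+\rho]$ for every $p\in P$.

The peaks are *congruent* if $\varphi(p+t)=\varphi(q+t)$ for all $p,q\in P$ and all small $|t|$. They are *linear* if $\varphi(p-t)=\ell_pt$ and $\varphi(p+t)=r_pt$ for all $p\in P$ and all small $t\ge0$. Linear peaks that are not congruent are *nested* if some peak minimizes both $\ell_p$ and $r_p$, and *crossed* otherwise.

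We shrink $\rho$ so that "small" means at most $\rho$, and so that distinct peaks are at least $4\rho$ apart.

The symmetric shape $\big||t|-1\big|$ of [6] has congruent peaks. For $b_1\ne b_2$, the shape equal to $|t+b_1|/b_1$ for $t\le0$ and to $|t-b_2|/b_2$ for $t>0$ has nested peaks. For $s\ne1$, the shape equal to $s(1-|t|)$ for $|t|\le1$ and to $|t|-1$ elsewhere has crossed peaks. It describes agents for whom being too close and being too far hurt at different rates.

A *mechanism* maps the reports to a lottery over locations. It is *truthful-in-expectation*, or simply *truthful*, if reporting her location always minimizes an agent's expected cost. On a given instance, let $\mathrm{alg}$ be the expected average excess under the mechanism, and let $\mathrm{opt}$ be the infimum of the average excess over all locations. The *approximation ratio* for the social cost is the supremum of
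$$\frac{c+\mathrm{alg}}{c+\mathrm{opt}}$$
over all instances with $n$ agents. In upper bounds we compare with an arbitrary point $y^*$, and write $\mathrm{opt}$ for its average excess. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varphi$.

In a *serial dictatorship* over a menu of lotteries, the agents come in a given order. Each deletes all remaining lotteries except those that minimize her reported cost. A fixed rule then picks one of the survivors. An agent whose report affects neither the order nor the initial menu cannot gain by lying, since the truth gives her the best of what she is offered.

## 3 A truthful-in-expectation mechanism for the plane

In this section $\varphi(t)=\big|\,\|t\|-1\big|$. This function is even and 1-Lipschitz. We write $B_r$ for the open disk of radius $r$ around the origin.

### 3.1 Flattening the cost function

Suppose that we replace the outcome $y$ by $y\pm hv$ with equal probabilities, where $v$ is a unit vector. An agent whose circle separates these two points has a cost that barely depends on $y$. It does depend on $y$ slightly, because the circle is curved, and a slight preference is enough for a dictator to discard the optimum. We cancel this dependence exactly by solving a convolution equation.

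We use the following theorem of Ehrenpreis [5]; see also [9, Chapter 16]. Let $u$ be a compactly supported distribution on $\mathbb R^2$. Suppose that for some $K>0$, every real $\xi$ is within distance $K\log(2+\|\xi\|)$ of a real $\xi'$ with $|\hat u(\xi')|\ge(K+\|\xi'\|)^{-K}$. Then there is a distribution $E$ with $E*u=\delta_0$.

Below, $H^s$ denotes the Sobolev space of order $s$.

**Lemma 1.** *There are an integer $s$ and a constant $C$ with the following property. For every $g\in C_c^\infty(B_2)$ there is a function $\nu$, vanishing outside $B_5$, such that $\varphi*\nu=g$ on $B_2$ and $\|\nu\|_\infty\le C\|g\|_{H^s}$.*

*Proof.* We show that for some $s$ and $C$,
$$\|\mu\|_{H^{-s}}\le C\,\|\varphi*\mu\|_{L^1(B_5)}\qquad\text{for all }\mu\in C_c^\infty(B_2).\tag{1}$$
This suffices. By (1), the map $(\varphi*\mu)|_{B_5}\mapsto\int g\mu$ is a well-defined linear functional of norm at most $C\|g\|_{H^s}$ on a subspace of $L^1(B_5)$. By Hahn–Banach it is given by integration against some $\nu\in L^\infty(B_5)$ with the same bound. Since $\varphi$ is even, $\int(\varphi*\nu)\mu=\int g\mu$ for all $\mu$.

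Let $u$ be $\varphi$ times a smooth radial cutoff that equals 1 on $B_8$ and is supported in $B_9$. Then $\Delta u=2\sigma+w$, where $\sigma$ is arc length on the unit circle and $w$ is radial. The function $r\,w(r)$ equals $\operatorname{sign}(r-1)$ for $r<8$, and it has bounded variation and compact support. The Bessel function $J_0$ has a bounded primitive, so integration by parts gives
$$-\|\xi\|^2\hat u(\xi)=4\pi J_0(\|\xi\|)+2\pi\int_0^\infty r\,w(r)J_0(r\|\xi\|)\,dr=4\pi J_0(\|\xi\|)+O(1/\|\xi\|).$$
As $J_0(r)=\sqrt{2/(\pi r)}\cos(r-\pi/4)+O(r^{-3/2})$, every large $\xi$ is within distance $\pi$ of a point $\xi'$ with $|\hat u(\xi')|=\Omega(\|\xi'\|^{-5/2})$. Ehrenpreis's theorem therefore gives $E$ with $E*u=\delta_0$.

For $\mu\in C_c^\infty(B_2)$ we have $\mu=E*(u*\mu)$, and $u*\mu$ is supported in $B_{11}$. Let $E'$ be a compactly supported distribution that agrees with $E$ on $B_{15}$. Then $\mu$ is the product of $E'*(u*\mu)$ with a fixed cutoff supported in $B_3$. Since $\hat E'$ grows at most polynomially, $\|\mu\|_{H^{-s}}=O(\|u*\mu\|_{L^1})$ for some integer $s$.

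On $B_5$ we have $u*\mu=\varphi*\mu$. Outside $B_5$ we have $|u*\mu|=O(\|\mu\|_{H^{-s-1}})$, because $u$ is smooth outside the closed unit disk. Hence
$$\|\mu\|_{H^{-s}}=O\big(\|\varphi*\mu\|_{L^1(B_5)}+\|\mu\|_{H^{-s-1}}\big).\tag{2}$$

Suppose that (1) fails for this $s$. Then there are $\mu_k$ with $\|\mu_k\|_{H^{-s}}=1$ and $\varphi*\mu_k\to0$ in $L^1(B_5)$. By Rellich's theorem, a subsequence converges in $H^{-s-1}$ to a distribution $\mu$ supported in $\overline{B_2}$. By (2), $\mu\ne0$.

The convolution $\varphi*\mu$ vanishes on $B_5$ and is real-analytic on the connected set $\{\|t\|>3\}$, so it vanishes everywhere. Thus $\hat\varphi\hat\mu=0$. We have $\varphi(t)=\|t\|-1+2(1-\|t\|)^+$, so away from the origin $\hat\varphi$ is $-2\pi\|\xi\|^{-3}$ plus a bounded continuous function. Hence $\hat\mu$ vanishes near the origin. Since $\hat\mu$ is analytic, $\mu=0$, a contradiction. ∎

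**Lemma 2.** *There is a constant $C_1$ such that the following holds for all sufficiently small $h>0$. For every unit vector $v$ there is a function $\nu_v$, vanishing outside $B_5$, with $|\nu_v|\le C_1h$ and with integral independent of $v$, such that*
$$\psi_v(t)=\tfrac12\varphi(t+hv)+\tfrac12\varphi(t-hv)+(\varphi*\nu_v)(t)$$
*has these properties:*

(a) *$|\psi_v(t)-\varphi(t)|=O(h)\,(1+\varphi(t))$ for all $t$;*

(b) *$\psi_v(t)\ge0$ for all $t$;*

(c) *$\psi_v(t)=0$ whenever $\varphi(t)\le h/20$ and $|\langle t,v\rangle|\ge1/10$.*

*Proof.* We construct $\nu_v$ for one $v$ and obtain the others by rotation. Let $G(t)=\frac12(\|t+hv\|-\|t-hv\|)$. Fix a smooth function $\chi$ with $|\chi|\le1$, compactly supported in $\{1/4<\|t\|<2\}$, that equals $\operatorname{sign}\langle t,v\rangle$ wherever $1/2\le\|t\|\le3/2$ and $|\langle t,v\rangle|\ge1/10$.

On the support of $\chi$, the function $G$ and each of its derivatives are $O(h)$. So $\|\chi G\|_{H^s}=O(h)$, and Lemma 1 gives $\nu_v$ with $\varphi*\nu_v=-\chi G$ on $B_2$ and $|\nu_v|\le C_1h$.

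Property (a) holds because $\varphi$ is 1-Lipschitz. It implies (b) outside $B_2$, where $\varphi\ge1$. Inside $B_2$, (b) follows from
$$\tfrac12\varphi(t+hv)+\tfrac12\varphi(t-hv)\ge|G(t)|\ge\chi(t)G(t).$$

For (c), suppose that $\langle t,v\rangle\ge1/10$; the other sign is symmetric. For $h\le1/20$,
$$\|t+hv\|^2\ge1-\tfrac h{10}+\tfrac h5\ge1,\qquad\|t-hv\|^2\le1+\tfrac h{10}-\tfrac h5+2h^2\le1.$$
Hence $\frac12\varphi(t+hv)+\frac12\varphi(t-hv)=G(t)=\chi(t)G(t)$. ∎

### 3.2 The mechanism

The function $\nu_v$ can be negative, so we add a background measure that dominates it. For a point $z$, let $\omega_z$ be the sum of two measures:

- $C_1h$ times Lebesgue measure on $z+B_7$;
- $300\pi C_1h$ times the uniform distribution on the unit circle around $z$.

Fix unit vectors $v_1,v_2,v_3$ at angles $0^\circ,60^\circ,120^\circ$. An *item* is a pair $(y,v)$ with $\|y-z\|\le2$ and $v\in\{v_1,v_2,v_3\}$. The measure
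$$\tfrac12\delta_{y+hv}+\tfrac12\delta_{y-hv}+\nu_v(p-y)\,dp+\omega_z$$
is nonnegative. Its total mass $m_0=1+O(h)$ is at least 1 and is the same for all $z$ and all items. Dividing by $m_0$ gives the lottery of the item. The expected excess of an agent at $x$ under this lottery is
$$\frac{\psi_v(x-y)+k(x-z)}{m_0},\qquad\text{where }k(t)=\int\varphi(p-t)\,d\omega_0(p).\tag{3}$$

**Mechanism M1.** *Let $h=\min\{h_0,\sqrt c\}$, where $h_0$ is a sufficiently small absolute constant. Order the agents uniformly at random. Call the first agent the leader, and let $z$ be her report. Run serial dictatorship, starting with the leader, over the items for $z$. Output the lottery of the lexicographically least surviving item.*

The set of items is compact and $\psi_v$ is continuous, so every step is well defined.

**Theorem 1.** *Mechanism M1 is truthful-in-expectation.*

*Proof.* Fix the order. Only the leader affects the menu, so only she needs attention.

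We first show that $k(t)\ge k(0)$. A third of the points $p$ on the unit circle satisfy $\langle p,t\rangle\le-\|t\|/2$. For these, $\|p-t\|\ge\langle p-t,p\rangle\ge1+\|t\|/2$. So the circle contributes at least $50\pi C_1h\|t\|$ to $k(t)$, and nothing to $k(0)$. The contribution of the disk is $49\pi C_1h$-Lipschitz in $t$, which proves the claim.

By (3) and Lemma 2(b), every report gives the leader excess at least $k(0)/m_0$. If she reports truthfully, then by Lemma 2(c) the menu contains items with $\psi_v(z-y)=0$. She keeps only those, and her excess is exactly $k(0)/m_0$. ∎

### 3.3 Social cost

The following lemma bounds the total uncertainty along any sequence of linear constraints.

**Lemma 3.** *Let $0<\lambda\le1/9$, and let $U_1,U_2,\dots$ lie in the unit ball of $\mathbb R^3$. Let*
$$V_j=\{W:\|W\|\le1,\ |\langle U_i,W\rangle|\le\lambda\text{ for all }i\le j\},\qquad X_j=\max_{W\in V_j}|\langle U_{j+1},W\rangle|.$$
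*Then $\sum_jX_j\mathbf 1[X_j\ge9\lambda]\le6$.*

*Proof.* Consider an index $j$ with $X_j\ge9\lambda$. The body $V_j$ is convex and centrally symmetric. By Brunn's theorem, its largest section orthogonal to $U_{j+1}$ is the central one; let $S$ be its area. Then $\operatorname{vol}V_{j+1}\le2\lambda S/\|U_{j+1}\|$. Also, $V_j$ contains two cones over that section, so $\operatorname{vol}V_j\ge2X_jS/(3\|U_{j+1}\|)$. The volume therefore drops by a factor of at least $X_j/(3\lambda)$.

Every $V_j$ contains $\lambda V_0$, so the sum of $\ln(X_j/3\lambda)$ over these indices is at most $3\ln(1/\lambda)$. The function $x/\ln(x/3\lambda)$ increases on $[9\lambda,1]$, which gives $X_j\le\ln(X_j/3\lambda)/\ln(1/3\lambda)$. Finally, $\ln(1/\lambda)\le2\ln(1/3\lambda)$. ∎

**Theorem 2.** *Mechanism M1 has approximation ratio $O(1+\sqrt\beta)$ for the social cost.*

*Proof.* Let $(y,v)$ be the final item. Its lottery is always within distance 9 of $y$, and within distance $h$ except with probability $O(h)$. So, up to an additive $O(h)$, it suffices to bound the average excess of the point $y$.

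Let $t_i=x_i-y^*$. Call agent $i$ *good* if $\varphi(t_i)\le h/20$, and *bad* otherwise. The fraction $\eta$ of bad agents is at most $20\,\mathrm{opt}/h$.

If agent $j$ is the leader, then $\|y-y^*\|\le3+\varphi(t_j)$. So the orders with a bad leader contribute at most $2\,\mathrm{opt}+3\eta$ to the expected average excess of $y$.

Now suppose that the leader is good. Then all three items $(y^*,v_k)$ are on the menu, and $w=y-y^*$ has norm at most 4. The bad agents contribute at most $\mathrm{opt}+4\eta$ to the average. To handle the good agents, define vectors in the unit ball of $\mathbb R^3$ by
$$U_i=\tfrac12(1,t_i),\qquad W=\tfrac1{18}(\|w\|^2,-2w).$$
Then $\|x_i-y\|^2-1=(\|t_i\|^2-1)+36\langle U_i,W\rangle$. Hence every good agent satisfies
$$\varphi(x_i-y)=O\big(h+|\langle U_i,W\rangle|\big),\qquad|\langle U_i,W\rangle|=O\big(h+\varphi(x_i-y)\big).\tag{4}$$

Call an agent *early* if she precedes all bad agents. We claim that every early agent $i$ has $\varphi(x_i-y)=O(h)$.

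**Case 1: some item $(y^*,v_k)$ is still present at her turn.** Then $\psi_v(x_i-y)\le\psi_{v_k}(t_i)$, and the claim follows from Lemma 2(a).

**Case 2: all three items have been deleted.** Let $j_k$ be the agent who deleted $(y^*,v_k)$. She is early and falls under Case 1, so $|\langle U_{j_k},W\rangle|=O(h)$ by (4).

By Lemma 2(b) and (c), she can have deleted this item only if $|\langle t_{j_k},v_k\rangle|<1/10$. So $t_{j_k}$ is within $6^\circ$ of the line orthogonal to $v_k$. The three points $t_{j_k}$ are therefore at least $48^\circ$ apart, and they lie within $h/20$ of the unit circle. They span a triangle of area $\Omega(1)$, so $|\det(U_{j_1},U_{j_2},U_{j_3})|=\Omega(1)$. It follows that $\|W\|=O(h)$, and (4) gives the claim.

By the claim and (4), there is $\lambda=O(h)$ such that $|\langle U_i,W\rangle|\le\lambda$ for every early agent. We take $h_0$ small enough that $\lambda\le1/9$.

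List the $g$ good agents in the order in which they appear, and define $V_j$ and $X_j$ from this list as in Lemma 3. Let $J$ be the number of early agents, so that $W\in V_J$. The list is uniformly random and independent of $J$. For $j<g$ we have $\Pr[J=j]\le\eta$, since this event requires a bad agent in position $j+1$.

Given $J=j$ and the first $j$ entries of the list, the next entry is uniform among the remaining good agents. So the expected average of $|\langle U_i,W\rangle|$ over the good agents, counted only on orders with a good leader, is at most
$$9\lambda+\sum_{j=1}^{g-1}\Pr[J=j]\;\mathbb E\big[X_j\mathbf 1[X_j\ge9\lambda]\big]\le9\lambda+6\eta.$$

Together with (4), this gives $\mathrm{alg}=O(\mathrm{opt}+h+\eta)=O(h+\mathrm{opt}/h)$. The ratio is $O(1+h/c+1/h)=O(1+\sqrt\beta)$. ∎

## 4 Mechanisms on the line

Both mechanisms in this section choose a uniformly random leader. Let $z$ be her location, and let $q$ be her peak nearest to $y^*$. Put
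$$D_i=\operatorname{dist}(q-x_i,P),\qquad\bar D=\frac1n\sum_iD_i.$$
By the triangle inequality, $D_i\le\big(\varphi(y^*-x_i)+\varphi(y^*-z)\big)/a$. Hence
$$\mathbb E[\bar D]\le2\,\mathrm{opt}/a.\tag{5}$$

### 4.1 Congruent peaks

When the peaks are congruent, the indifference that we need is already present.

**Mechanism M2.** *Order the agents uniformly at random, and let $z$ be the report of the first. Run serial dictatorship over the points of $z+P$, and output the leftmost survivor.*

**Theorem 3.** *For every shape with congruent peaks, Mechanism M2 is truthful and has approximation ratio $O(1)$ for the social cost.*

*Proof.* The leader receives one of her peaks, and nobody else affects the menu. So M2 is truthful, even for each fixed order.

For the ratio we may assume $|P|\ge2$, since otherwise (5) suffices. Let $\Gamma$ be the least positive element of $P+P-P-P$. Choose a constant $0<e_0\le\rho$ with $Ae_0<a(\Gamma-e_0)$. Fix the leader, and let $B$ be the set of agents with $D_i\ge e_0$. Then $|B|\le n\bar D/e_0$.

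An agent $i\notin B$ ranks $q$ first in $z+P$, possibly with ties. To see this, write $q-x_i=p+\varepsilon$ with $p\in P$ and $|\varepsilon|<e_0$. Any other $q'\in z+P$ has $q'-x_i=p'+\varepsilon$ with $p'\in P+P-P$. If $p'\in P$, congruence gives a tie. Otherwise $\operatorname{dist}(p',P)\ge\Gamma$, and $q'$ is strictly worse.

Let $G(q')$ be the set of agents outside $B$ who strictly prefer $q$ to $q'$. The leader is in neither $B$ nor $G(q')$. If the first agent of $B\cup G(q')$ belongs to $G(q')$, then $q$ is still present at her turn and $q'$ does not survive. So the output $y$ satisfies $|G(q')|\Pr[y=q']\le|B|$. Summing over $q'$ gives $\mathbb E|G(y)|\le|P||B|$.

Agents outside $B\cup G(y)$ have excess at most $AD_i$. The others have excess at most $A(D_i+\operatorname{diam}P)$. The expected average excess is thus $O(\bar D)$, and (5) completes the proof. ∎

### 4.2 Two non-congruent linear peaks

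Translating $\varphi$ only relabels the locations, and rescaling it changes $\beta$ by a constant factor. So we assume $P=\{0,1\}$. In the nested case we also assume, by reflection, that $\ell_0\le\ell_1$ and $r_0\le r_1$.

For small $h>0$ and $j\in\{0,1\}$, let $u_j=\frac h2(1/\ell_j+1/r_j)$, which lies in $[h/A,h/a]$. Define
$$Y_j=\begin{cases}j-u_j&\text{with probability }r_j/(\ell_j+r_j),\\ j+u_j&\text{with probability }\ell_j/(\ell_j+r_j).\end{cases}$$
An agent at $z+\varepsilon$ has expected excess $\psi_j(\varepsilon)=\mathbb E\,\varphi(Y_j-\varepsilon)$ under the lottery $z+Y_j$. A direct computation gives
$$\psi_j(\varepsilon)=h+\ell_j(\varepsilon-u_j)^++r_j(-\varepsilon-u_j)^+\qquad\text{for }|\varepsilon|\le\rho/2.\tag{6}$$
In particular, agents near $z$ are exactly indifferent between the two lotteries.

Let $d_j(\varepsilon)=\operatorname{dist}(j-\varepsilon,P)$. For all $\varepsilon$,
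$$a\,d_j(\varepsilon)-h\le\psi_j(\varepsilon)\le A\big(d_j(\varepsilon)+h/a\big),\qquad\max\{d_0(\varepsilon),d_1(\varepsilon)\}\ge|\varepsilon|.\tag{7}$$
Moreover, $d_0(\varepsilon)=d_1(\varepsilon)=|\varepsilon|$ when $|\varepsilon|\le1/2$.

A leader might shift her report so that a lottery designed for one of her peaks lands on the other. To deter this, we mix the lotteries slightly. Let $\gamma=4h/(a\rho)$. Let $L_j$ be the lottery that follows $z+Y_j$ with probability $1-\gamma$ and $z+Y_{1-j}$ with probability $\gamma$. We take $h$ small enough that $\gamma<1/2$, so agents compare $L_0$ and $L_1$ as they compare $\psi_0$ and $\psi_1$.

**Mechanism M3.** *Let $h_0$ be a sufficiently small constant depending on $\varphi$. For crossed peaks, set $h=\min\{h_0,c^{1/2}\}$ and $K=1$. For nested peaks, set $h=\min\{h_0,c^{2/3}\}$ and $K=h^{-1/2}$. Choose a uniformly random leader, and let $z$ be her report. Let $n_j$ be the number of other agents who strictly prefer $L_j$ to $L_{1-j}$. Output $L_0$ if $n_0\ge Kn_1$, and $L_1$ otherwise.*

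**Theorem 4.** *Mechanism M3 is truthful-in-expectation.*

*Proof.* Agents other than the leader take part in a monotone vote between two lotteries that they cannot change. They do not gain by lying.

A truthful leader has excess $h$ under both lotteries. Suppose that she is at $z+\varepsilon$ and reports $z$. If $|\varepsilon|\le\rho/2$, both lotteries give her excess at least $h$, by (6). Otherwise (7) shows that one of $\psi_0(\varepsilon),\psi_1(\varepsilon)$ is at least $a\rho/2-h\ge a\rho/4$. Both lotteries then give her excess at least $\gamma a\rho/4=h$. ∎

**Theorem 5.** *For a shape with two linear peaks, Mechanism M3 has approximation ratio $O(1+\sqrt\beta)$ for the social cost if the peaks are crossed, and $O(1+\beta^{1/3})$ if they are nested.*

*Proof.* Fix the leader and write $q=z+\sigma$ with $\sigma\in\{0,1\}$. Then $D_i=d_\sigma(\varepsilon_i)$, where $\varepsilon_i=x_i-z$. Choose constants $e_0\le\rho/2$ and $h_0\le Ae_0$ so small that $A(e_0+h_0/a)<a/2-h_0$.

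Consider an agent $i$ who strictly prefers $L_{1-\sigma}$ and has $D_i<e_0$. If $|\varepsilon_i|>1/2$, then (7) gives $d_{1-\sigma}(\varepsilon_i)>1/2$ and hence $\psi_{1-\sigma}(\varepsilon_i)>\psi_\sigma(\varepsilon_i)$, a contradiction. So $|\varepsilon_i|=D_i$ and (6) applies. Since she is not indifferent, $D_i>h/A$. Moreover, for nested peaks we have $u_0\ge u_1$, so (6) gives $\psi_0(\varepsilon_i)\le\psi_1(\varepsilon_i)$, and she cannot strictly prefer $L_1$. We conclude that
$$\frac{n_{1-\sigma}}n\le\frac{A\bar D}h\quad\text{always},\qquad\frac{n_1}n\le\frac{\bar D}{e_0}\quad\text{if the peaks are nested and }\sigma=0.\tag{8}$$

Under $L_\sigma$, agent $i$ has excess $O(D_i+h)$. Under $L_{1-\sigma}$, the same bound holds unless she is one of the $n_\sigma$ agents who strictly prefer $L_\sigma$. Each of those has excess $O(D_i+1)$. It remains to bound $n_\sigma/n$ when $L_{1-\sigma}$ wins.

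For crossed peaks, $n_\sigma\le n_{1-\sigma}$, so $n_\sigma/n=O(\bar D/h)$ by (8). By (5), $\mathrm{alg}=O(h+\mathrm{opt}/h)$.

For nested peaks there are two cases. If $\sigma=1$, then $n_1/n\le n_0/(Kn)=O(\bar D/(Kh))$. If $\sigma=0$, then $n_0/n<Kn_1/n=O(K\bar D)$. Both bounds are $O(\bar D/\sqrt h)$, so $\mathrm{alg}=O(h+\mathrm{opt}/\sqrt h)$.

The chosen values of $h$ give the stated ratios. ∎

## 5 Lower bounds

Throughout this section, we fix a truthful mechanism with approximation ratio at most $R$, where $R\ge1$. We identify the *type* of an agent with her excess function $f$. The following fact is standard [10].

**Lemma 4.** *A group of agents of the same type cannot lower their common expected cost by jointly misreporting, even with different reports.*

*Proof.* Change the reports one at a time. Each change is a deviation from the truth by an agent of the common type, so it does not lower the cost of that type. ∎

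Our instances are built from a *configuration*. It consists of a finite set $Z$ of locations, a constant $\kappa>0$, and three kinds of types. Write $D(y)=\operatorname{dist}(y,Z)$, and let $\pi(y)$ be a nearest point of $Z$.

- Two *anchor* types have zero excess on $Z$, and their excesses sum to at least $\kappa D(y)$ at every $y$.
- For each $z\in Z$, two *partisan* types have zero excess at $z$, and their excesses sum to at least $\kappa$ whenever $\pi(y)\ne z$.
- A type $f$ is *mild* if $|f(y)-f(\pi(y))|\le D(y)/\kappa$ for all $y$.

The two types in a pair may coincide. A group of partisans always has even size and is split equally between its two types. Agents whom we do not specify are anchors, split as equally as possible. We always have $n\ge8$ and at least $n/2$ anchors.

**The line.** Take $Z=P$, with anchors at 0. The partisans of $z$ are at $z-\min P$ and $z-\max P$. The first has no peak to the left of $z$ and the second has none to the right, which gives the required bound. Every location $x$ with $|x|\le\rho/2$ is mild. Indeed, the Lipschitz condition applies when $D(y)\le\rho/2$, and otherwise both $f(y)$ and $f(\pi(y))$ are at most $2AD(y)$.

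**The plane.** Let $s=1/\sqrt2$ and $Z=\{(0,s),(0,-s)\}$, with anchors at $(\pm s,0)$. Their circles meet exactly in $Z$, at right angles. Their excesses therefore sum to $\Omega(D(y))$ near $Z$, and hence everywhere, by compactness and linear growth. The partisans of $(0,\pm s)$ are at $(0,\pm(s+1))$. All types are 1-Lipschitz and hence mild.

**Lemma 5.** *Consider such an instance. Let $T=R(c+\mathrm{opt})$ and let $y$ be the random output. Every mild type satisfies $|\mathbb Ef(y)-\mathbb Ef(\pi(y))|=O(T)$. If the instance has $\theta n$ partisans of $z$, then $\Pr[\pi(y)\ne z]=O(T/\theta)$.*

*Proof.* We have $\mathrm{alg}\le T$. The anchors contribute $\Omega(\mathbb ED(y))$ to $\mathrm{alg}$, and the partisans contribute $\Omega(\theta\Pr[\pi(y)\ne z])$. ∎

### 5.1 The square-root bound

We say that a configuration has a *conflict* if, for every small $\delta>0$, there are two mild types with the following properties. Both have excess $O(\delta)$ on $Z$. For every $z\in Z$, at least one of them satisfies $f(z)\ge\min_Zf+\kappa\delta$.

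**Lemma 6.** *If a configuration has a conflict, then $R=\Omega(\min\{n,\sqrt\beta\})$.*

*Proof.* Define $\theta$ by $\theta n=2\lfloor n\sqrt c\rfloor+2$, so that $\theta=\Theta(\sqrt c+1/n)$. We show that $R=\Omega(1/\theta)$. We may assume that $\theta$ is below a small constant, since otherwise this is trivial.

Take the two conflicting types for $\delta=\theta$, and place $\theta n$ agents at each. Then $\mathrm{opt}=O(\theta^2)$ and $T=O(R\theta^2)$. One of the two types, say $f$, has $\mathbb Ef(\pi(y))\ge\min_Zf+\kappa\theta/2$. By Lemma 5, its expected excess is at least
$$\min_Zf+\kappa\theta/2-O(R\theta^2).$$

Let $z$ minimize $f$ on $Z$, and let this group report as partisans of $z$. In the reported instance only the other group has positive excess at $z$, so again $T=O(R\theta^2)$. By Lemma 5, $\pi(y)=z$ except with probability $O(R\theta)$. Since $f=O(\theta)$ on $Z$, the true expected excess of the deviators is at most $\min_Zf+O(R\theta^2)$.

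Lemma 4 now gives $\kappa\theta/2=O(R\theta^2)$. ∎

**Theorem 6.** *In the plane, and on the line for every shape with crossed linear peaks, every truthful-in-expectation mechanism has approximation ratio $\Omega(\min\{n,\sqrt\beta\})$ for the social cost.*

*Proof.* On the line, agents at $\delta$ and at $-\delta$ have excess $\ell_p\delta$ and $r_p\delta$ at $p\in P$, respectively. No peak minimizes both, so these types conflict.

In the plane, for each $z\in Z$, rotate the point $(s,0)$ about $z$ through the angle $\delta$. An agent at the resulting point has zero excess at $z$. Since the anchors' distances to the two points of $Z$ are measured in orthogonal directions, her excess at the other point of $Z$ is $\delta+O(\delta^2)$. These two types conflict.

In both cases Lemma 6 applies. ∎

### 5.2 Non-congruent peaks

Together with Theorem 3, the next theorem characterizes the shapes that admit a constant ratio.

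**Theorem 7.** *Let $\varphi$ be a shape whose peaks are not congruent. For every $R$ there are $n$ and $\beta$ for which no truthful-in-expectation mechanism has approximation ratio at most $R$ for the social cost.*

*Proof.* Let $C$ be a large constant, and let $M\ge CR$ be an integer. Since the peaks are not congruent, there is a mild location $x$ with $0<|x|\le1/(CRM)$ whose type $f$ is not constant on $P$. Let $z$ minimize and $z'$ maximize $f$ on $P$, and let $\Lambda=f(z')-f(z)>0$. Let $n$ be large and $c=|x|/n$.

Take two partisans of $z'$ and $2M$ agents at $x$. Comparing with the point $z'$ gives $T=O(RM|x|/n)$. By Lemma 5, $\Pr[\pi(y)\ne z']=O(RM|x|)\le1/4$. So the agents at $x$ have expected excess at least $f(z)+3\Lambda/4-O(R/n)$.

Let them report as partisans of $z$. Comparing with the point $z$ gives $T=O(R/n)$, so $\Pr[\pi(y)\ne z]=O(R/M)\le1/4$. Their true expected excess is now at most $f(z)+\Lambda/4+O(R/n)$. For large $n$, this contradicts Lemma 4. ∎

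For linear peaks we obtain a rate by letting the deviating group exaggerate in several steps.

**Theorem 8.** *Let $\varphi$ be a shape whose peaks are linear and not congruent. For $n\ge\beta\ge2$, every truthful-in-expectation mechanism has approximation ratio $\Omega((\beta/\log\beta)^{1/3})$ for the social cost.*

*Proof.* By reflection, assume that the slopes $\ell_p$ are not all equal. Let $z$ minimize and $z'$ maximize $\ell_p$. An agent at $\delta\in(0,\rho/2]$ is mild and has excess $\ell_p\delta$ at $p$. For an instance $I$ with output $y$, put
$$g(I)=\mathbb E\left[\frac{\ell_{\pi(y)}-\ell_z}{\ell_{z'}-\ell_z}\right].$$
Then $\Pr[\pi(y)=z']\le g(I)\le\Pr[\pi(y)\ne z]$.

Let $M$ be a large constant. Define $\theta'$ and $\theta$ by $\theta'n=2\lceil MRcn\rceil$ and $\theta n=2\lceil MR\theta'n\rceil$. Since $cn\ge1$, we have $\theta'=\Theta(MRc)$ and $\theta=\Theta(M^2R^2c)$, with constants independent of $M$. We may assume that $\theta$ is below a small constant, since otherwise $R=\Omega(\sqrt\beta)$.

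Let $\delta_i=2^i\theta'$ for $i=0,\dots,L$, where $\rho/4<\delta_L\le\rho/2$. Then $L=O(\log\beta)$. The instance $I_i$ has $\theta'n$ partisans of $z'$ and $\theta n$ agents at $\delta_i$. In the instance $I^*$, the latter group is replaced by partisans of $z$. We have $T=O(R(c+\theta\delta_i))$ on $I_i$, and $T=O(R\theta')$ on $I^*$. By Lemma 5,
$$1-g(I_0)=O(1/M+R\theta),\qquad g(I^*)=O(1/M).$$

The agents at $\delta_i$ could all report $\delta_{i+1}$. By Lemmas 4 and 5, $\delta_i\big(g(I_i)-g(I_{i+1})\big)\le O(R(c+\theta\delta_i))$, that is,
$$g(I_i)-g(I_{i+1})\le O(2^{-i}/M+R\theta).$$
Similarly, the agents at $\delta_L$ could report as partisans of $z$, which gives $g(I_L)-g(I^*)\le O(R\theta)$.

Adding these inequalities gives $1\le O(1/M)+O(R\theta\log\beta)$. For a large enough constant $M$, it follows that $R^3c\log\beta=\Omega(1)$. ∎

## 5.3 Remark on the two rates

The two lower bounds differ in what opposes the deviating group. In Lemma 6 the opponents are mild, so the optimum stays small after the deviation, and the mechanism cannot afford to punish it. With nested peaks, all agents near the anchors agree on the better peak. The opponents must then be partisans, which leaves the mechanism more room. Mechanism M3 uses this room through the weight $K$.

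## 6 Generalizations and conclusion

### 6.1 Private peaks

Suppose now that both the location $x_i\in\mathbb R$ and the preferred distance $b_i\in[0,b]$ of each agent are private. Her excess $f_i(y)$ is the distance from $y$ to the nearer of $x_i\pm b_i$. This model contains the private information of both [6] and [4]. With $b=1$, a type is any pair of peaks at distance at most 2.

Let $h=\sqrt c$ and $\psi_i(y)=\frac12\big(f_i(y-h)+f_i(y+h)\big)$.

**Mechanism M4.** *Choose a uniformly random leader. If her reported peaks are less than $4h$ apart, let $y$ be their midpoint. Otherwise, let $y$ be the one of her two peaks that more of the other agents strictly prefer according to $\psi_i$, breaking ties to the left. Output $y-h$ or $y+h$ with equal probabilities.*

**Theorem 9.** *With private locations and private preferred distances at most $b$ on the line, Mechanism M4 is truthful-in-expectation and has approximation ratio at most $2+4\sqrt\beta$ for the social cost. Every truthful-in-expectation mechanism has ratio $\Omega(\min\{n,\sqrt\beta\})$.*

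*Proof.* **Truthfulness.** Suppose that the peaks of agent $i$ are at distance $\Gamma$. If $y-h$ and $y+h$ have a common nearest peak, then $\psi_i(y)\ge h$. Otherwise $\psi_i(y)\ge|\Gamma/2-h|$. So $\psi_i$ is minimized at both peaks when $\Gamma\ge4h$, and at their midpoint when $\Gamma<4h$. A truthful leader therefore attains her minimum. The other agents take part in a monotone vote between two fixed lotteries.

**Upper bound.** Let $q$ be the leader's peak nearest to $y^*$, and let $\bar D$ be the average of $f_i(q)$. As in (5), $\mathbb E\bar D\le2\,\mathrm{opt}$. If the midpoint is used, or if $q$ wins, the average excess is at most $\bar D+3h$.

Suppose that the other peak $q'$ wins. We claim that every agent who strictly prefers $q'$ has $f_i(q)>h$. Otherwise $\psi_i(q')<\psi_i(q)\le h$. Then $q'-h$ and $q'+h$ have different nearest peaks, and both of her peaks are at distance less than $3h$ from $q'$. This is impossible, since one of them is within $h$ of $q$ and $|q-q'|\ge4h$.

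So at most $n\bar D/h$ agents strictly prefer $q'$, and no more than that strictly prefer $q$. Each of the latter loses at most 2 when $q'$ replaces $q$. The average excess is thus at most $\bar D+h+2\bar D/h$. Altogether, $\mathrm{alg}\le3h+(2+4/h)\,\mathrm{opt}$, which gives the ratio.

**Lower bound.** Take $Z=\{-1,1\}$. The anchors have peaks $Z$, and the partisans of $z$ have both peaks at $z$. All types are mild. The types with peaks $\{-1,1-\delta\}$ and $\{-1+\delta,1\}$ conflict, so Lemma 6 applies. ∎

### 6.2 Future work

For nested peaks, a factor $\log^{1/3}\beta$ separates Theorems 5 and 8, and we do not know which bound is the true one. For three or more non-congruent peaks we have only lower bounds.

Mechanism M1 is specific to the plane, where three agents with well-separated directions locate the optimum. The optimal exponent in higher dimensions is open. The correction $\nu_v$ comes from the Hahn–Banach theorem, so we make no claim about computing it, and an explicit construction would be valuable.

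Finally, Mechanisms M1, M3 and M4 are tuned to $b/c$ and are truthful only in expectation. It would be interesting to know whether one mechanism can be optimal for all values of $b/c$ at once, and what the corresponding rates are for the maximum cost.

## References

[1] N. Alon, M. Feldman, A. D. Procaccia and M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

[2] H. Aziz, F. Brandt and M. Brill. The computational complexity of random serial dictatorship. *Economics Letters*, 121(3):341–345, 2013.

[3] A. Bogomolnaia, H. Moulin and R. Stong. Collective choice under dichotomous preferences. *Journal of Economic Theory*, 122(2):165–184, 2005.

[4] R. Cole and P. Jangir. Facility location with public locations and private doubly-peaked costs. arXiv:2505.18114, 2025.

[5] L. Ehrenpreis. Solution of some problems of division. Part IV. Invertible and elliptic operators. *American Journal of Mathematics*, 82(3):522–588, 1960.

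[6] A. Filos-Ratsikas, M. Li, J. Zhang and Q. Zhang. Facility location with double-peaked preferences. arXiv:1502.05548, 2015.

[7] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681, 1977.

[8] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[10] P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *ACM EC*, pages 315–324, 2010.

[11] M. Ma, M. Xiao, T. Bai and B. Khoussainov. Facility location games beyond single-peakedness: the entrance fee model. arXiv:2204.11282, 2022.

[12] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4):437–455, 1980.

[13] K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

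[14] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *ACM EC*, pages 177–186, 2009.
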